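# How Large Is the Best Egalitarian Committee?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially egalitarian regression selects a committee of forecasters and shrinks its weights toward equality in a single optimization. We derive the large-sample behavior of this estimator when forecast errors share a dominant common component. The optimizer is asymptotically a threshold rule. In large panels with small committees, the committee size minus one is Poisson, and moving from no shrinkage to equal weights halves the Poisson mean. The loss of members cancels nearly all the benefit of equalizing their weights. If least squares retains at most half of a large panel, no penalty on inequality among members removes more than 2/27 of its idiosyncratic loss, and this constant is sharp. The best simple average forecasts no better than the estimated optimal weights. By contrast, selecting first and averaging afterwards can remove one half of that loss.

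*Keywords*: Egalitarian Committees, Forecast Combination Puzzle, Mixed Integer Quadratic Programming, Poisson Limit

*JEL Classification*: C13, C52, C53

## 1 Introduction

Simple averages of forecasts are hard to beat, although the weights of Bates and Granger (1969) are optimal in theory. The usual explanation is estimation error (Smith and Wallis, 2009; Claeskens et al., 2016). A more recent recommendation is to average only a few forecasters. Mannes, Soll and Larrick (2014) advocate small select crowds, and Diebold and Shin (2019) conclude from the ECB Survey of Professional Forecasters (SPF) that most experts should be discarded and the rest averaged.

Diebold and Shin formulate selection and equalization as one optimization problem, but implement them in two steps. Su (2021) makes a one-step problem computable by mixed integer quadratic programming (MIQP), and calls its solutions of each size *egalitarian committees*. In this paper, we ask what the one-step problem delivers. How many experts does it choose, and does shrinking their weights toward equality improve the forecast?

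The difficulty is that a penalty on inequality among members can be met in two ways: by equalizing their weights, or by dismissing those with small weights. We calculate both effects in a model with a dominant common shock. The integer program is asymptotically solved by sorting, and the committee size obeys a Poisson law. Small committees arise even when all experts are equally good. In a large panel, full equalization dismisses half of the experts that least squares would retain. The net gain is at most 2/27 of the idiosyncratic loss, and full equalization gains nothing.

The closest theoretical work concerns population weights. Elliott (2011) shows that a large common error component makes the relative gain from optimal weights small. Elliott and Liao (2025) show that, under their restrictions, large gains favor averaging a subset. We study the subset that is estimated from data, for which we know of no previous distribution theory.

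Our threshold rule extends the projection onto the simplex (Held, Wolfe and Crowder, 1974). Kyrillidis et al. (2013) show that sorting also solves that projection under a given cardinality bound, whereas here the cardinality is endogenous. The probabilistic tools are the exponential spacings of extreme order statistics (Weissman, 1978) and the matrix deviation inequality (Liaw et al., 2017).

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_M$ for the probability simplex. For $b\in\Delta_M$, $S(b)$ is its support, and $u_S$ is the vector of equal weights on $S$. Positive and negative parts $x^\pm\ge0$ are taken coordinatewise. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $\psi(x)=\phi(x)-x\bar\Phi(x)$.

Section 2 describes the model, and Section 3 presents the results. Section 4 illustrates their magnitude, and Section 5 concludes. Proofs are in the appendix.

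## 2 A Model of the Survey Panel

The 21 experts in Su's panel have nearly equal error variances and pairwise error correlations near 0.995. We therefore model the error of expert $i\in\{1,\dots,M\}$ in period $t$ as

$$e_{t,i}=(1-\beta_i)z_t+\sigma\xi_{t,i}.$$

The variables $\xi_{t,i}\sim N(0,1)$ and $\beta_i\sim N(0,\omega^2)$ are all independent, and $\beta_i$ is the expert's skill. The common shocks $z=(z_1,\dots,z_r)$ in the estimation window form an arbitrary fixed nonzero vector. The next shock $z_{r+1}$ is independent of everything else and has second moment $\|z\|^2/r$. When $\omega=0$, all experts are equally good.

Let

$$\tau=\|z\|/\sigma,\qquad \gamma^2=1+\tau^2\omega^2,\qquad q=1-\gamma^{-2}.$$

Splitting each expert's error vector into components along and orthogonal to $z$ gives the in-sample loss

$$L(b)=\sum_{t=1}^r(e_t^\top b)^2=\sigma^2\left[(\tau-\gamma X^\top b)^2+\|Yb\|^2\right],\qquad b\in\Delta_M. \tag{1}$$

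Here $X\in\mathbb R^M$ and $Y\in\mathbb R^{(r-1)\times M}$ have independent standard normal entries. A large $X_i$ means that expert $i$ was little exposed to the common shocks, and $q$ is the share of its variance due to skill.

Given the data, the variables $\tau\beta_i$ are independent $N(q\gamma X_i,q)$. The conditional expected loss in period $r+1$ is therefore

$$R(b)=\frac{\sigma^2}{r}(\tau-q\gamma X^\top b)^2+\Big(1+\frac qr\Big)V(b),\qquad V(b)=\sigma^2\|b\|^2. \tag{2}$$

We call $V(b)$ the *idiosyncratic loss*. When $\omega=0$, it is the only part of $R$ that depends on $b$, and the equal-weight scheme is optimal.

## 3 Forecasting with the Best Committee

### 3.1 Egalitarian Committees and a Threshold Rule

Fix $\nu\ge0$. For $\lambda\in[0,\infty]$, let $\hat b_\lambda$ be any solution of

$$\min_{b\in\Delta_M}\; L(b)+\nu\|b\|^2+\lambda\|b-u_{S(b)}\|^2, \tag{P}$$

and let $\hat S_\lambda$ be its support. A solution exists by lower semicontinuity.

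The leading case is $\nu=0$. Then $\hat b_0$ is the constrained least squares estimator of Conflitti, De Mol and Giannone (2015), and $\hat b_\infty$ is the best of all $2^M-1$ simple averages. We also consider the *two-step* rule $\bar b=u_{\hat S_0}$, a simplex version of Diebold and Shin's procedure.

**Remark 1.** For committees of size $c$, Su's penalty is
$$\|b-\mathbf 1/c\|^2=\|b-u_{S(b)}\|^2+(M-c)/c^2=\|b\|^2-2/c+M/c^2.$$
Hence, for finite $\lambda$, $\hat b_\lambda$ is one of Su's committees, with tuning parameter $\nu+\lambda$. If sizes are compared using this penalty literally, nonmembers are charged too. Since $M/c^2-2/c$ decreases for $c\le M$, it then pays to give every nonmember a negligible weight. That reading amounts to $\lambda=0$ and $\nu>0$ in (P). Shrinking only the survivors amounts to $\nu=0$. Problem (P) covers both.

Define the effective window $n$ and the degree of equalization $s\in[0,1]$ by

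$$n=r+\frac{\nu}{\sigma^2},\qquad s=\sqrt{\frac{\lambda}{\lambda+n\sigma^2}}.$$

Next define $\ell$, $\theta$, $\alpha$ and the *scores* $h_i$ by

$$M\psi(\ell)=\frac{n}{\gamma\tau},\qquad \theta=M\bar\Phi(\ell),\qquad \alpha=\frac{\bar\Phi(\ell)}{\psi(\ell)}=\frac{\theta\gamma\tau}{n},\qquad h_i=\alpha(X_i-\ell).$$

The number $\theta$ will measure how many experts $\hat b_0$ retains. All parameters, including $M\ge2$, may vary with $r$. The following assumption is maintained in every theorem.

**Assumption 1.** As $r\to\infty$, we have $\gamma\sqrt{\log M}/\tau\to0$, $\liminf\theta>0$, and $\theta\le M/2$.

The first condition says that the common shock dominates the differences among experts. For example, let $\omega=\nu=0$ and fix the error correlation $\rho\in(0,1)$, so that $\tau^2=r\rho/(1-\rho)$. Assumption 1 then holds if $M/\sqrt r\to\infty$ and $\log M=o(r)$, and

$$\theta\sim\sqrt{2\,\frac{1-\rho}{\rho}\,r\log\frac{M}{\sqrt r}}.$$

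Bounded $\theta$ corresponds to a correlation approaching one.

If we linearize the first square in (1) and replace $\|Yb\|^2$ by $r\|b\|^2$, problem (P) becomes the minimization of

$$f_s(b)=\theta\|b\|^2-2h^\top b+\frac{\theta s^2}{1-s^2}\|b-u_{S(b)}\|^2.$$

For $s=1$, the last term is the constraint $b=u_{S(b)}$. This problem is still discontinuous, but it has a closed-form solution. Let $\eta_s$ solve $\sum_i(h_i-\eta_s)^+=\theta/(1+s)$, and put

$$x=h-\eta_s\mathbf 1,\qquad S_s^*=\{i:x_i>0\},\qquad w=\frac{1+s}{\theta}\,x^+,\qquad b_s^*=s\,u_{S_s^*}+(1-s)w.$$

**Proposition 1.** *For any feasible $b$ with support $S$, let $d=b-su_S-(1-s)w$. Then*

$$f_s(b)-f_s(b_s^*)=\frac{\theta\|d\|^2}{1-s^2}+2b^\top x^-+\frac{2s}{|S|}\sum_{i\notin S}x_i^+, \tag{3}$$

*where the first term is zero if $s=1$. In particular, $b_s^*$ minimizes $f_s$.*

Both effects of shrinkage are visible here. A larger $s$ moves the weights toward equality, but it also raises the admission threshold $\eta_s$. The next theorem shows that the exact solution of (P) behaves in the same way, even when $M$ is much larger than $r$.

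**Theorem 1.** *Let $\lambda$ be nonrandom or, if $\theta\to\infty$, any function of the data in the window. Then*

$$|\hat S_\lambda\,\triangle\, S_s^*|=o_P(\theta),\qquad \sqrt\theta\,\|\hat b_\lambda-b_s^*\|=o_P(1).$$

*If $\theta$ is bounded, then $\hat S_\lambda=S_s^*$ with probability tending to one.*

### 3.2 Committee Size

**Theorem 2.**

*(i) Suppose $M\to\infty$, $\theta\to\theta_0<\infty$, and $\lambda$ is nonrandom with $s\to s_0$. Then*

$$|\hat S_\lambda|-1\ \xrightarrow{d}\ \mathrm{Poisson}\Big(\frac{\theta_0}{1+s_0}\Big).$$

*Given $|\hat S_\lambda|=c$, the ordered positive weights converge in law to the ordered coordinates of $s_0\mathbf 1/c+(1-s_0)U$, where $U$ is uniform on $\Delta_c$.*

*(ii) Suppose $\theta\to\infty$ and $\theta/M\to0$. For any data-dependent $\lambda$,*

$$|\hat S_\lambda|=(1+o_P(1))\,\frac{\theta}{1+s}.$$

Skill enters these laws only through $\theta$, and they remain valid when $\omega=0$. Thus a small best committee is not by itself evidence that the excluded experts are worse.

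### 3.3 Forecasting Loss

We measure the gain of a rule over $\hat b_0$ by

$$\operatorname{Gain}(b)=\frac{R(\hat b_0)-R(b)}{V(\hat b_0)}.$$

**Theorem 3.** *Suppose $\theta\to\infty$, and either $\nu=0$ or $\omega=0$. Let $\lambda$ be any function of the data in the window.*

*(i) We have*

$$\operatorname{Gain}(\hat b_\lambda)\le(1-q)\,\frac{s^2(1-s)}2+o_P(1)\le\frac2{27}+o_P(1).$$

*(ii) If also $\theta/M\to0$, then $V(\hat b_0)=(2+o_P(1))\sigma^2/\theta$, and*

$$\operatorname{Gain}(\hat b_\lambda)=\frac{s^2(1-s)}2-q\,[s-\log(1+s)]+o_P(1),\qquad \operatorname{Gain}(\bar b)=\frac12-q+o_P(1).$$

Part (ii) shows that $2/27$ is attained when $\omega=0$ and $\lambda=\frac45n\sigma^2$. Because $\lambda$ may depend on the data, cross-validation within the window cannot do better. Setting $s=1$ shows that the best simple average has no first-order advantage over least squares, whatever the level of skill.

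Under the conditions of part (ii) with equally good experts, the two-step rule gains one half. It equalizes the weights without revisiting the membership. Every one-step rule then has asymptotically at least $50/27$ times its idiosyncratic loss.

Small committees make the comparison less favorable still to the one-step rule.

**Theorem 4.** *Suppose $\omega=0$ and the conditions of Theorem 2(i) hold. Then $\mathbb EV(\hat b_\lambda)/\sigma^2\to\mathcal V(\theta_0,s_0)$, where*

$$\mathcal V(\theta,s)=\int_0^1\left[1+(1-s)^2(1-2y)\right]e^{-\theta y/(1+s)}\,dy.$$

*Moreover, $\mathbb EV(\bar b)/\sigma^2\to(1-e^{-\theta_0})/\theta_0$. For all $\theta>0$ and $s\in(0,1]$,*

$$\mathcal V(\theta,s)>\Big(1-\frac{s^2(1-s)}2\Big)\mathcal V(\theta,0)\ge\frac{25}{27}\,\mathcal V(\theta,0).$$

In particular, $\mathcal V(\theta,1)>\mathcal V(\theta,0)$. The best simple average is strictly worse than the estimated optimal weights, although the true optimal weights are equal.

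**Remark 2.** These bounds concern the penalty on inequality among members. Shrinkage toward the whole panel, through $\nu$, increases $\theta$ and can be very effective. When $\omega=0$, however, (2) shows that no committee or mixture of committees improves on the equal-weight scheme in expectation.

## 4 An Illustration with the Euro Area Panel

We use the figures reported by Su (2021) and set $\omega=\nu=0$. Error variances near 8.3 and correlations near 0.995 suggest $\sigma^2\approx0.04$. The equal-weight loss averages about 0.39 from 2016Q2 to 2019Q4. With $r=16$ and $M=21$, this gives $\tau\approx12$ and $\theta\approx2.7$. Theorems 2 and 4 then yield the first four rows below. They are only indicative, since they evaluate limits at small $r$ and $M$.

| Rule | Mean size | $\mathbb EV/\sigma^2$ |
|---|---|---|
| Least squares ($s=0$) | 3.7 | 0.49 |
| One-step ($s=2/3$) | 2.6 | 0.51 |
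| Best simple average ($s=1$) | 2.3 | 0.55 |
| Two-step | 3.7 | 0.35 |
| Equal-weight scheme | 21 | 0.05 |

Identical experts would therefore produce committees of about two to four members. A large common shock makes committees smaller still. For the window ending in 2020Q3, the same calculation gives $\tau\approx86$ and $\theta\approx0.5$. The best simple average then consists of a single expert with probability about 0.78.

## 5 Conclusion

When a common shock dominates forecast errors, one-step egalitarian regression is asymptotically a threshold rule. Its penalty buys equal weights largely by dismissing members, so it does little to reduce estimation error. In this model, a decision maker who believes the experts are similar should shrink toward the whole panel, or fix the membership before equalizing.

Our results are asymptotic and assume Gaussian idiosyncratic errors. The law of the best committee for a fixed window, and the fluctuations of its size when $\theta\to\infty$, remain open.

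## Appendix A Technical proofs

### A.1 Proof of Proposition 1

Write $c=|S|$. Since $b^\top u_S=1/c$ and $\sum_i w_i=1$,

$$\|d\|^2=\|b\|^2-\frac{s^2}{c}-2(1-s)w^\top b+(1-s)^2\|w\|^2-\frac{2s(1-s)}c\sum_{i\notin S}w_i.$$

For $s<1$, the identities $\|b-u_S\|^2=\|b\|^2-1/c$ and $h=\eta_s\mathbf 1+\theta w/(1+s)-x^-$ give

$$f_s(b)=\frac{\theta}{1-s^2}\Big[\|b\|^2-\frac{s^2}c-2(1-s)w^\top b\Big]+2b^\top x^--2\eta_s.$$

Thus $f_s(b)$ equals the right side of (3) plus a constant. That right side vanishes at $b_s^*$, which proves (3).

For $s=1$, we have $f_1(u_S)+2\eta_1=(\theta-2\sum_{i\in S}x_i)/c$. Substituting $\theta=2\sum_ix_i^+$ gives (3). ∎

### A.2 The scores

It suffices to prove each limit along subsequences. We may therefore assume that $\ell$ converges in $[0,\infty]$ and that one of the following holds:

- (a) $\theta\to\infty$;
- (b) $\theta\to\theta_0\in(0,\infty)$, $M\to\infty$, and $s\to s_0$;
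- (c) $\theta\to\theta_0\in(0,\infty)$, $M$ is constant, and $s\to s_0$.

Each $h_i$ has density $\theta g_r/M$, where

$$g_r(y)=\frac{\phi(\ell)}{\alpha\bar\Phi(\ell)}\exp\Big(-\frac{\ell y}{\alpha}-\frac{y^2}{2\alpha^2}\Big).$$

If $\ell\to\infty$, or equivalently $\theta/M\to0$, then $\alpha\sim\ell\sim\phi(\ell)/\bar\Phi(\ell)$, so $g_r(y)\to g(y)=e^{-y}$. Otherwise $g_r$ converges to a multiple $g$ of a normal density. In both cases, eventually $g_r(y)\le Ce^{-y+|y|/2}$. Hence

$$H:=\|h^+\|^2/\theta=O_P(1),\qquad \mathbb E\sum_ie^{-2h_i^-}=O(\theta). \tag{4}$$

Since $M\bar\Phi(\ell)$ is bounded below, both $\ell$ and $\alpha$ are $O(\sqrt{\log M})$. It follows that $\theta/n=\alpha/(\gamma\tau)\to0$.

For $v\in(0,1]$, let $\eta(v)$ solve $\sum_i(h_i-\eta(v))^+=\theta v$, and let $c(v)=\#\{i:h_i>\eta(v)\}$. With $v_s=1/(1+s)$, we have $\eta_s=\eta(v_s)$ and $c^*:=|S_s^*|=c(v_s)$.

*Case (a).* For $j=0,1,2$,

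$$\frac1\theta\sum_{i:h_i>y}(h_i-y)^j\ \xrightarrow{P}\ G_j(y):=\int_y^\infty(a-y)^jg(a)\,da. \tag{5}$$

Indeed, the means converge by domination and the variances are $O(1/\theta)$. Monotonicity makes the convergence uniform on compact sets. Therefore $\eta(v)\to y(v):=G_1^{-1}(v)$ in probability, uniformly on $[1/2,1]$.

*Case (b).* Here $M\,\mathbb P(h_i>y)\to\theta_0e^{-y}$. By the Poisson limit for extremes, any fixed number of the largest scores $h_{(1)}>h_{(2)}>\cdots$ converge jointly to $\log(\theta_0/\Gamma_j)$, where $\Gamma_j$ are the arrival times of a unit-rate Poisson process.

The variables $(\Gamma_j/\Gamma_{j+1})^j$ are independent uniforms. Consequently, the spacings $j(h_{(j)}-h_{(j+1)})$ converge to independent standard exponentials. Their partial sums

$$T_j=\sum_{i\le j}(h_{(i)}-h_{(j+1)}),\qquad T_0=0,$$

thus converge to unit-rate Poisson arrival times. Since $h_{(j+1)}>\eta(v)$ exactly when $T_j<\theta v$,

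$$c(v)-1\xrightarrow{d}\mathrm{Poisson}(\theta_0v_0)\quad\text{whenever }v\to v_0>0. \tag{6}$$

On $c(v)=c$, the distances from $\eta(v)$ to the adjacent scores are $(\theta v-T_{c-1})/c$ and $(T_c-\theta v)/c$. Their limits are almost surely positive. Also $h_{(1)}-\theta\le\eta(v)\le h_{(1)}$.

*Case (c).* The vector $h$ has a nondegenerate Gaussian limit, and the threshold is continuous in $(h,\theta v)$. A tie between $h_i$ and the threshold requires $\sum_{j\ne i}(h_j-h_i)^+=\theta v$. Given the other scores, this determines $h_i$, so ties have probability zero in the limit.

Let $N(\delta)=\#\{i:|x_i|\le\delta\}$. In all three cases, we have shown that

$$|\eta_s|+\frac{c^*}\theta+\frac\theta{c^*}=O_P(1),\qquad N(\delta)=o_P(\theta)\ \text{ whenever }\delta=o_P(1). \tag{7}$$

In case (a), this holds uniformly in $s$, and hence for data-dependent $s$.

### A.3 Proof of Theorem 1

**Step 1: uniform approximation.** By (1), the objective in (P), multiplied by $\theta/(n\sigma^2)$, equals a constant plus $f_s(b)+W(b)$, where

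$$W(b)=\frac{\gamma(X^\top b+\ell)}{\tau}\,h^\top b+\frac\theta n\left(\|Yb\|^2-r\|b\|^2\right).$$

Define the convex function $D(b)=1+\theta\|b\|^2+b^\top h^-$. We claim that

$$\varepsilon:=\sup_{b\in\Delta_M}\frac{|W(b)|}{D(b)}=o_P(1). \tag{8}$$

For the first term of $W$, note that
$$|h^\top b|\le b^\top h^-+\|h^+\|\|b\|\le(1+H)D(b).$$
Also $\gamma(\max_i|X_i|+\ell)/\tau=o_P(1)$ by Assumption 1.

For the second term, we use the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Theorem 9.1.1). It states that, for bounded $\mathcal T\subset\mathbb R^M$, a standard normal vector $Z$, and an absolute constant $C$,

$$\mathbb E\sup_{p\in\mathcal T}\Big|\|Yp\|-\sqrt{r-1}\,\|p\|\Big|\le C\,\mathbb E\sup_{p\in\mathcal T}|Z^\top p|.$$

Apply it conditionally on $X$ to $\mathcal T=\{\sqrt{\theta/D(b)}\,b:b\in\Delta_M\}$, which lies in the unit ball. Put $\tilde Z_i=(|Z_i|-2\sqrt{h_i^-})^+$. By Jensen's and the Cauchy–Schwarz inequalities,

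$$|Z^\top b|\le2\sqrt{b^\top h^-}+\|b\|\|\tilde Z\|,\qquad\text{so}\qquad\sup_{p\in\mathcal T}|Z^\top p|\le2\sqrt\theta+\|\tilde Z\|.$$

For $a\ge0$, we have $\mathbb E[((|Z_i|-a)^+)^2]\le e^{-a^2/2}$. Thus (4) gives $\mathbb E\|\tilde Z\|^2=O(\theta)$, and

$$\sup_{p\in\mathcal T}\frac{\big|\|Yp\|^2-r\|p\|^2\big|}{n}=O_P\Big(\frac{\sqrt{r\theta}+\theta+1}{n}\Big)=o_P(1).$$

This proves (8).

**Step 2: the optimality gap.** Write $\hat b=\hat b_\lambda$, $\hat S=\hat S_\lambda$, $\hat c=|\hat S|$, and $\Lambda=f_s(\hat b)-f_s(b_s^*)\ge0$.

Since $2\|h^+\|\|b\|\le\theta\|b\|^2/2+2H$, we have $D(b)\le1+4H+2f_s(b)$. Moreover,
$$f_s(b_s^*)\le f_s(u_{S_s^*})\le\theta/c^*-2\eta_s.$$
By (4) and (7), there is thus a $D_0=O_P(1)$ with $D(b_s^*)\le D_0$ and $D(\hat b)\le D_0+2\Lambda$.

Optimality of $\hat b$ gives $\Lambda\le\varepsilon(2D_0+2\Lambda)$. Hence $\Lambda=o_P(1)$ and $D(\hat b)=O_P(1)$. With $d$ evaluated at $\hat b$, (3) yields

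$$\theta\|d\|^2=o_P(1),\qquad \hat b^\top x^-=o_P(1). \tag{9}$$

**Step 3: additional members.** Let $B=\hat S\setminus S_s^*$. We show that $|B|=o_P(\theta)$, treating the events $s\ge1/2$ and $s<1/2$ separately.

Suppose $s\ge1/2$, and take $\delta=\sqrt\Lambda+1/r$. Then

$$\sum_{i\in B}\hat b_i\le\|\hat b\|\sqrt{N(\delta)}+\frac{\hat b^\top x^-}{\delta}=o_P(1).$$

Summing the coordinates of $d$ over $S_s^*$ gives

$$\Big|\frac{s|B|}{\hat c}-\sum_{i\in B}\hat b_i\Big|\le\sqrt{c^*}\,\|d\|=o_P(1).$$

Thus $|B|/\hat c=o_P(1)$. Since $\hat c\le c^*+|B|$, we obtain $|B|=o_P(\theta)$.

Suppose instead that $s<1/2$ and $B\ne\emptyset$. Small moves from $\hat b$ in either direction along $u_B-\hat b$ preserve the support. The derivative of $f_s+W$ along this line therefore vanishes. By (3),

$$\frac{2\theta}{1-s^2}d^\top(u_B-\hat b)+2(u_B-\hat b)^\top x^-+W'=0,$$

where $W'$ is the corresponding derivative of $W$.

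Any quadratic $P$ satisfies $P'(0)=4P(1/2)-3P(0)-P(1)$. Since $W$ is quadratic and $D$ is convex, (8) gives $|W'|\le\varepsilon[5D(\hat b)+3D(u_B)]$. Furthermore,

$$D(u_B)\le1+\theta/|B|+|\eta_s|+u_B^\top x^-,\qquad \sqrt\theta\,\|u_B\|\le1+\theta/|B|.$$

Combining these bounds with (9), we find a positive $\zeta=o_P(1)$ such that, with probability tending to one, $u_B^\top x^-\le\zeta(1+\theta/|B|)$. Equivalently,

$$\sum_{i\in B}x_i^-\le\zeta(\theta+|B|). \tag{10}$$

It follows that $|B|\le N(\sqrt\zeta)+\sqrt\zeta(\theta+|B|)$. Again $|B|=o_P(\theta)$.

**Step 4: missing members.** Let $A=S_s^*\setminus\hat S$. For $i\in A$, we have $d_i=-(1-s^2)x_i/\theta$. By (3),

$$\Lambda\ge\sum_{i\in A}\Big[\frac{(1-s^2)x_i^2}{\theta}+\frac{2sx_i}{\hat c}\Big]\ge\frac{\sum_{i\in A}\min(x_i,x_i^2)}{\max(\theta,\hat c)}.$$

Hence $|A|\le N(\delta)+\Lambda\max(\theta,\hat c)/\delta^2$ for $\delta\in(0,1]$. Step 3 gives $\hat c=O_P(\theta)$. Taking $\delta=\min(1,\Lambda^{1/4}+1/r)$ shows that $|A|=o_P(\theta)$.

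Finally,
$$\hat b-b_s^*=d+s(u_{\hat S}-u_{S_s^*}),\qquad \|u_{\hat S}-u_{S_s^*}\|^2=\frac{|A|+|B|}{\hat cc^*}=o_P(1/\theta).$$
Together with (9), this proves the theorem. ∎

We record one consequence. By (4) and (7), $\|x^+\|=O_P(\sqrt\theta)$. Writing $h=\eta_s\mathbf 1+x^+-x^-$ and using (9), and (10) with $s=0$, we obtain

$$h^\top(\hat b_\lambda-b_s^*)=o_P(1),\qquad h^\top(\bar b-u_{S_0^*})=o_P(1). \tag{11}$$

### A.4 Proof of Theorem 2

(i) The size limit follows from (6) and Theorem 1. Given $c^*=c$, set $w_{(c+1)}=0$. The numbers $j(w_{(j)}-w_{(j+1)})$, $j\le c$, are the normalized lengths of the intervals into which $T_1,\dots,T_{c-1}$ divide $[0,\theta v_s]$.

Given their number, Poisson arrivals are uniformly distributed, so these lengths converge to the uniform law on $\Delta_c$. The map from ordered weights to lengths is a linear bijection from the ordered simplex onto $\Delta_c$. Hence the ordered positive coordinates of $w$ converge to those of $U$, and Theorem 1 applies.

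(ii) Here $G_j(y)=j!\,e^{-y}$. By (5), $\eta_s=\log(1+s)+o_P(1)$ and $c^*/\theta=1/(1+s)+o_P(1)$. Theorem 1 completes the proof. ∎

### A.5 Two inequalities

For a function $\chi$ on $(0,1]$, define

$$I_s(\chi)=(2s-s^2)(1+s)\chi(v_s)+2(1-s^2)^2\int_0^{v_s}\chi(v)\,dv,\qquad k_s=1-\frac{s^2(1-s)}2.$$

Note that $25/27\le k_s\le1$, with the minimum at $s=2/3$.

**Lemma 1.** *If $\chi$ is nonnegative, nondecreasing, concave and differentiable, then $I_s(\chi)\ge k_sI_0(\chi)$. Equality holds for constant $\chi$. The inequality is strict if $s>0$ and $\chi$ is strictly concave.*

*Proof.* The case $s=0$ is trivial, so let $s>0$. Put $K_s(v)=2k_s-2(1-s^2)^2v$ for $v<v_s$, and $K_s(v)=0$ otherwise. Writing $\chi(v)=\chi(0+)+\int_0^v\chi'$ gives

$$I_s(\chi)=2k_s\chi(0+)+\int_0^1\chi'K_s, \tag{12}$$

and the same formula holds for $s=0$. Taking $\chi(v)=v$ shows that $\int_0^1K_s=1$.

On $(0,v_s)$, we have $K_s-k_sK_0=(3s^2+s^3-2s^4)v>0$. On $(v_s,1)$, this difference is negative. Since $\chi'$ is nonincreasing,

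$$I_s(\chi)-k_sI_0(\chi)=\int_0^1\chi'\,(K_s-k_sK_0)\ge\chi'(v_s)(1-k_s)\ge0.$$

The integral vanishes for constant $\chi$, and the first inequality is strict under strict concavity. ∎

**Lemma 2.** *For $a\ge0$, the normal mean excess $m(a)=\psi(a)/\bar\Phi(a)$ is an increasing, strictly concave function of $\psi(a)$.*

*Proof.* We have $\psi'=-\bar\Phi$, $\phi/\bar\Phi=m+a$, and $m'=m^2+am-1$. Put $J=dm/d\psi=-m'/\bar\Phi$. Then $J(0)=2-4/\pi>0$ and

$$J'=\frac{(m+a)Q}{\bar\Phi},\qquad Q=2-2am-3m^2.$$

Since $\psi$ decreases, it suffices to show that $Q>0$ on $(0,\infty)$.

The expansion $m=a^{-1}-2a^{-3}+O(a^{-5})$ gives $Q=a^{-2}+O(a^{-4})$, which is positive for large $a$. If $Q$ had a positive zero, its largest zero would therefore satisfy $Q'\ge0$. But at any positive zero, $m'=-m^2/2$, and so

$$Q'=-2m-(2a+6m)m'=-am^2<0.\qquad∎$$

### A.6 Proof of Theorem 3

By the definition of $b_s^*$,

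$$\theta\|b_s^*\|^2=(2s-s^2)\frac{\theta}{c^*}+\frac{(1-s^2)^2}{\theta}\|x^+\|^2. \tag{13}$$

Let $\chi(v)=v/G_0(y(v))$. Since $G_1'=-G_0$ and $G_2'=-2G_1$, we have $G_2(y(v))=2\int_0^v\chi$. Thus (5) and (13) give

$$\theta\|b_s^*\|^2=I_s(\chi)+o_P(1)\quad\text{uniformly in }s. \tag{14}$$

If $\ell\to\infty$, then $\chi\equiv1$. If $\ell\to\ell_0\in[0,\infty)$, then $\chi(v)=m(a)/m(\ell_0)$, where $\psi(a)=v\psi(\ell_0)$ and $a\ge\ell_0$. By Lemma 2, Lemma 1 applies in both cases.

Now $n=r$ or $q=0$. Expanding (2) as in Step 1 gives

$$\frac{\theta R(b)}{\sigma^2}=\text{constant}+\theta\|b\|^2-2q\,h^\top b+o_P(1) \tag{15}$$

whenever $\theta\|b\|^2$ and $h^\top b$ are $O_P(1)$. By Theorem 1 and (11), we may replace $\hat b_\lambda$, $\hat b_0$ and $\bar b$ on the right side by $b_s^*$, $b_0^*$ and $u_{S_0^*}$.

(i) We have
$$\theta\|b\|^2-2qh^\top b=(1-q)\theta\|b\|^2+qf_0(b),$$
and $b_0^*$ minimizes $f_0$. By (14), (15) and Lemma 1,

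$$\frac{\theta[R(\hat b_0)-R(\hat b_\lambda)]}{\sigma^2}\le(1-q)(1-k_s)I_0(\chi)+o_P(1).$$

Divide by $\theta V(\hat b_0)/\sigma^2$, which converges in probability to $I_0(\chi)>0$.

(ii) With $G_j(y)=j!\,e^{-y}$, (5) gives the following, each up to $o_P(1)$:

$$\theta\|b_s^*\|^2=2k_s,\qquad h^\top b_s^*=\log(1+s)+2-s,\qquad \theta\|u_{S_0^*}\|^2=1,\qquad h^\top u_{S_0^*}=1.$$

Substitution into (15) proves the claims. ∎

### A.7 Proof of Theorem 4

Let $\hat\chi(v)=\theta v/c(v)$. Except at finitely many points, $\eta'(v)=-\theta/c(v)$. Therefore

$$\sum_i[(h_i-\eta(v))^+]^2=2\theta\int_0^v\hat\chi,$$

and (13) becomes the exact identity $\theta\|b_s^*\|^2=I_s(\hat\chi)$.

By (6), $\mathbb E\hat\chi(v)\to1-e^{-\theta_0v_0}$ whenever $v\to v_0>0$. Put $\chi(v)=1-e^{-\theta_0v}$. Bounded convergence and Theorem 1 yield

$$\mathbb E\|\hat b_\lambda\|^2\to\frac{I_{s_0}(\chi)}{\theta_0}=\int_0^1e^{-\theta_0v}K_{s_0}(v)\,dv=\mathcal V(\theta_0,s_0).$$

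Here we used (12) and the substitution $y=(1+s_0)v$. Since $\chi$ is increasing and strictly concave, Lemma 1 gives the stated inequality. Finally, $\|\bar b\|^2=1/|\hat S_0|$, so the limit for the two-step rule follows from Theorem 2(i). ∎
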